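# Counting Consensus Calls for the Riemannian Center of Mass on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how many times a network must call an average consensus subroutine to compute the Riemannian center of mass (RCM), or more generally the group mean, of nearby points on a Lie group. Each call averages $p$ real numbers per agent, and computation between calls is unrestricted. We show that the exact mean takes one call if the group is nilpotent and two if it is solvable but not nilpotent. Otherwise no finite number suffices. In this last case, which includes every connected nonabelian group with a bi-invariant metric, accuracy $\varepsilon$ takes $\Theta(\log\log(1/\varepsilon))$ calls for each fixed $p$. Finally, we find the full trade-off on $SU(n)$ and $SL_n(\mathbb R)$: the least $p$ for which $k$ calls reach accuracy $\varepsilon$ is of order $(\log(1/\varepsilon))^{(2n-2)/k}$, uniformly in $k$. On $SO(3)$ the exponent is $2/k$, although the dimension suggests $3/k$.

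**Index Terms**—*Consensus on Lie Groups, Riemannian Center of Mass, Round Complexity, Lower Bounds*

## I. Introduction

Average consensus lets a network compute the mean of vectors held by its agents, and many distributed algorithms use it as a building block. For attitudes, poses and other data on a Lie group, the role of the mean is played by the RCM [1] or by the group mean [2], [3]. Both are defined by a nonlinear equation.

The methods of Tron et al. [4], [5] solve this equation by running a consensus subroutine inside every iteration. Kraisler, Talebi and Mesbahi [6] regard the subroutine as the main drawback and remove it through gradient tracking on the Lie algebra; see [7] for a recent tracking method on manifolds. This leaves a basic question: *how many calls to the subroutine are actually needed?* Agents are free to average any function of their data, so a few well-chosen calls might conceivably give the exact answer.

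Several upper bounds follow from known results. One gradient step per call gives $O(\log(1/\varepsilon))$ calls, and Newton's method [8], [9] gives $O(\log\log(1/\varepsilon))$. Pennec and Arsigny [3] give explicit solutions on particular solvable groups. Clausel et al. [10] give finite polynomial formulas on free nilpotent groups, and the one-call statement below is essentially theirs. We know of no earlier lower bound on the number of calls.

Limits on orders of convergence are classical in root finding [11] and convex optimization [12], [13]. In those results the algorithm sees derivatives at a point, and the adversary chooses the objective from a broad function class. Here the objective must be a sum of squared distances, and a call may return arbitrary linear information about the data distribution.

In this paper, we classify all connected Lie groups by the number of calls needed for the exact mean. We show that Newton's count is optimal up to a constant whenever exactness is impossible. We then determine the effect of longer messages on a family of groups that includes $SO(3)$. On $SU(n)$ the governing parameter is $2n-2$, far below the dimension $n^2-1$.

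The paper proceeds as follows. §II sets up the model, and §III gives the algorithm and compresses its messages. §IV proves the upper and lower bounds. Examples appear in §V and conclusions in §VI.

## II. Problem Statement and Background

Let $\mathcal G$ be a connected real Lie group of dimension $d\ge1$ with identity $e$. Fix a Euclidean norm on its Lie algebra $\mathfrak g$, and let $\mathrm d$ be the induced left-invariant distance. Put $\mathcal B_r=\operatorname{Exp}\{|\xi|\le r\}$, where $r>0$ is fixed and sufficiently small. By left translation, any common reference point can serve as $e$.

An *input* consists of finitely many points $z_i\in\mathcal B_r$ with positive weights $\omega_i$ summing to one. We also view it as a probability measure. Its *mean* $\bar z$ is the solution near $e$ of the Karcher equation

$$\sum_i\omega_i\operatorname{Log}(\bar z^{-1}z_i)=0.\tag{1}$$

For a bi-invariant metric, this is the RCM [1].

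On a connected graph, the protocol $\omega_i\dot u_i=\sum_{j\sim i}(u_j-u_i)$ delivers $\sum_i\omega_iu_i(0)$ to every agent. We count this as one exact *call*. A *$(k,p)$-scheme* makes $k$ calls of *width* $p$, obtaining the answers

$$\sigma_j=\sum_i\omega_i f_j(z_i,\sigma_1,\dots,\sigma_{j-1})\in\mathbb R^p,\qquad j=1,\dots,k,$$

and outputs $\hat z(\sigma_1,\dots,\sigma_k)\in\mathcal G$. The maps $f_j$ and $\hat z$ are arbitrary, but they are the same for all inputs. Our goal is to determine

$$\mathcal E(k,p)=\inf_{\text{schemes}}\ \sup_{\text{inputs}}\ \mathrm d(\hat z,\bar z).$$

The letters $c,C$ denote positive constants that depend only on $\mathcal G$, the norm and $r$. They may change from line to line.

### A. The Group Mean

The Baker–Campbell–Hausdorff series

$$K(\xi,\zeta)=\operatorname{Log}(\operatorname{Exp}(-\xi)\operatorname{Exp}\zeta)=\zeta-\xi-\tfrac12[\xi,\zeta]+\cdots$$

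is holomorphic near the origin of $\mathfrak g_{\mathbb C}^2$. Let $K_q$ be its Taylor polynomial of degree $q\ge1$ in $\xi$, and put $K_\infty=K$. Cauchy's estimates give $R>0$ and $C_0\ge1$, independent of $q$ and $r$, such that for $|\xi|,|\zeta|\le R$,

$$\|\partial_\xi K_q+I\|\le\tfrac12\quad(q\le\infty),\qquad |K-K_q|\le(C_0|\xi|)^{q+1}\quad(q<\infty).\tag{2}$$

Suppose $|\zeta_i|\le R/2$, and set $F_q(\xi)=\sum_i\omega_iK_q(\xi,\zeta_i)$. Then $\xi\mapsto\xi+F_q(\xi)$ is a contraction of the ball $|\xi|\le R$. So $F_q$ has exactly one zero there, of norm at most $2\max_i|\zeta_i|$. In particular, (1) has a unique solution in $\mathcal B_R$, and it lies in $\mathcal B_{2r}$.

### B. The Role of the Weights

**Remark 1.** Worst cases need few agents. For a given input, the vector consisting of all $f_j(z,\sigma_1,\dots,\sigma_{j-1})$ and $\operatorname{Log}(\bar z^{-1}z)$ has $kp+d$ coordinates. By Carathéodory's theorem, some input with at most $kp+d+1$ points has the same answers and the same mean.

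**Remark 2.** If a scheme depends continuously on the answers, its worst-case error is unchanged by requiring equal weights. To see this, approximate the weights by rationals and repeat points. Our schemes can be taken continuous, since their estimates are fixed points of uniform contractions. All our theorems therefore also hold for continuous schemes on equally weighted inputs. Some regularity is needed in that version: if the values of $f_1$ are linearly independent over $\mathbb Q$, one average encodes the whole input.

## III. The Algorithm and its Derivation

In this section, we describe a higher-order version of Newton's method. We then show that it needs much shorter messages than a count of Taylor coefficients suggests.

### A. The Algorithm

The scalar coefficients of $K_q(\cdot,\zeta)$ are functions of $\zeta$. Let $p_q$ be the dimension of their real span. Averaging a basis of this span determines $F_q$.

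**Algorithm 1.** *Fix $q\ge1$ and set $m_0=e$. Given $m_j$, agent $i$ computes $\zeta_i=\operatorname{Log}(m_j^{-1}z_i)$. One call of width $p_q$ gives every agent the polynomial $F_q$. Each agent finds its zero $\xi$ with $|\xi|\le R$ and sets $m_{j+1}=m_j\operatorname{Exp}\xi$.*

### B. Compression of the Messages

Counting monomials gives $p_q\le d\binom{q+d}{d}\le Cq^d$. For matrix groups, this count can be very wasteful.

**Lemma 1.** *If $\mathfrak g$ is a real subalgebra of $\mathfrak{gl}_n(\mathbb C)$, then $p_q\le C_nq^{2n-2}$, with $C_n$ depending only on $n$.*

*Proof.* By analyticity we may take $\zeta$ near $0$. Let $z$ be its matrix exponential, and expand

$$L(X)=\operatorname{Log}((I-X)z)=\sum_{j\ge0}L_j(X)$$

into homogeneous polynomials in $X\in\mathbb C^{n\times n}$. Since $K(\xi,\zeta)=L(I-\operatorname{Exp}(-\xi))$, the polynomial $K_q$ is a fixed real-linear function of $L_0,\dots,L_q$.

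Differentiate the identity $L(tI+(1-t)X)=L(X)+\log(1-t)I$ at $t=0$ and compare degrees. This gives

$$jL_j(X)=dL_{j+1}(X)[I],\qquad j\ge1.$$

Hence $L_0$ and $L_q$ linearly determine all the intermediate terms.

Next, use $\operatorname{Log}A=\int_0^\infty[(1+\tau)^{-1}I-(A+\tau I)^{-1}]\,d\tau$. With $S=(z+\tau I)^{-1}$, it gives

$$L_q(X)=-\int_0^\infty S(XzS)^q\,d\tau.$$

For any $n\times n$ matrix $Y$,

$$\sum_jt^jY^j=\frac{\operatorname{adj}(I-tY)}{\det(I-tY)}=\operatorname{adj}(I-tY)\sum_jt^j\operatorname{tr}\operatorname{Sym}^jY.$$

The adjugate has degree at most $n-1$, and $\operatorname{Sym}^j(XzS)=\operatorname{Sym}^j(X)\operatorname{Sym}^j(zS)$. So every entry of $L_q$ lies in the span of the products

$$(\text{monomial of degree }i\text{ in }X)\cdot(\text{entry of }\operatorname{Sym}^{q-i}X),\qquad i\le\min(q,n-1).$$

This space does not depend on $z$. Its dimension is $O\big(\binom{q+n-1}{n-1}^2\big)=O(q^{2n-2})$. ∎

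## IV. Main Results

We first bound the error of Algorithm 1 from above and the error of every scheme from below. The three theorems then follow.

**Proposition 1 (Upper bound).** *If $p\ge p_q$, then $\mathcal E(k,p)\le\exp(-(q+1)^k)$.*

*Proof.* Put $\xi^*=\operatorname{Log}(m_j^{-1}\bar z)$ and $\varepsilon_j=|\xi^*|$, so that $\varepsilon_0\le2r$. As long as $\varepsilon_j\le2r$, we have $|\zeta_i|\le R/2$ and the step is defined.

Since $F_\infty(\xi^*)=0$, (2) gives $|\xi-\xi^*|\le2|F_q(\xi^*)|\le2(C_0\varepsilon_j)^{q+1}$. Hence

$$\varepsilon_{j+1}=|K(\xi,\xi^*)|\le\tfrac32|\xi-\xi^*|\le3(C_0\varepsilon_j)^{q+1}.$$

With $C_1=3C_0^2$, this implies $C_1\varepsilon_{j+1}\le(C_1\varepsilon_j)^{q+1}$. The claim follows by induction once $2C_1r\le1/3$, a condition independent of $q$. ∎

**Proposition 2 (Lower bound).** *Suppose $\mathfrak g$ contains a copy of $\mathfrak{su}(n)$ or $\mathfrak{sl}_n(\mathbb R)$, where $n\ge2$, and put $D=2n-2$. Then for all $k,p\ge1$,*

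$$\mathcal E(k,p)\ge\exp\big(-(Cp^{1/D})^k\big).$$

*Proof.* We use an adversary that changes the input without changing earlier answers, a standard device for linear information [14]. The argument needs four lemmas, whose proofs are deferred to the end of the section.

*Step 1: a family of inputs.* Let $H=U(n)$ in the first case and $H=GL_n(\mathbb R)$ in the second. Removing the trace gives a homomorphism from the Lie algebra of $H$ to $\mathfrak g$. The corresponding local homomorphism $\pi:H\to\mathcal G$ preserves (1).

For row vectors $y=(y',y'')\in\mathbb C^{n-1}\times\mathbb C^{n-1}$ near $0$, define

$$P_y=\frac{(1,y')^\top(1,y'')}{1+y'\cdot y''},\qquad J_y=I-2P_y,$$

where the dot product is bilinear. Call $y$ *real* if $y''=\overline{y'}$ when $H=U(n)$, and if $y',y''\in\mathbb R^{n-1}$ when $H=GL_n(\mathbb R)$. Choose linear coordinates in which the real points form $\mathbb R^D\subset\mathbb C^D$. For real $y$, the matrices $J_y$ parametrize the involutions in $H$ near $J_0$.

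For real $v$ near $0$, put

$$Z_w^\pm=I-(1+\mathrm e^{\pm2\mathrm ib})P_v,\qquad w=(t,v),\quad t=\cos b.$$

Here $b$ is small and nonnegative in the unitary case, and $\mathrm i$ times such a number in the other case. The two matrices $Z_w^\pm\in H$ are inverse to each other.

Let $w$ range over a small compact box $W$ near $(1,0)$ that has nonempty interior and is symmetric under $v\mapsto-v$. Our data points and candidate means are

$$z_w^\pm=\pi(J_0Z_w^\pm)\in\mathcal B_r,\qquad x(y)=\pi(J_0J_y).$$

The map $x$ is an immersion at $0$, because $J_0\,dJ_y$ is injective and traceless there. Finally, let $g(u)=\arccos^2u$, which is holomorphic on $\mathbb C\setminus(-\infty,-1]$, and define

$$\kappa(y,v)=\operatorname{tr}P_yP_v=\frac{(1+y'\cdot v'')(1+v'\cdot y'')}{(1+y'\cdot y'')(1+v'\cdot v'')},\qquad \phi(y,w)=g\big(t(2\kappa(y,v)-1)\big).$$

**Lemma 2.** *Let $\nu$ be a finitely supported probability measure on $W$. Form an input by splitting the mass of each $w$ equally between $z_w^+$ and $z_w^-$. If a sufficiently small real $y$ is a critical point of $\int\phi(\cdot,w)\,d\nu(w)$, then this input has mean $x(y)$.*

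*Step 2: independence of derivatives.* Let $\mathcal D_q(y)$ be the space of functionals

$$\lambda f=\sum_{1\le|\alpha|\le q}\lambda_\alpha\frac{\partial^\alpha f(y)}{\alpha!},\qquad \lambda_\alpha\in\mathbb R,$$

with norm $\|\lambda\|=\max_\alpha|\lambda_\alpha|$. Put $|f|_y=\sum_\alpha|\partial^\alpha f(y)|/\alpha!$. This norm is submultiplicative, and $|\lambda f|\le\|\lambda\|\,|f|_y$. We apply $\lambda$ to the first argument of $\phi$, so $\lambda\phi$ is a function of $w$.

**Lemma 3.** *For all $q\ge1$, $\lambda\in\mathcal D_q(0)$ and $h_0\in\mathbb R$, the average of $|\lambda\phi-h_0|$ over $W$ is at least $c^q\|\lambda\|$.*

Now rescale $y$ and multiply $\phi$ by a constant. This only changes $c$ in Lemma 3. We may thus assume that $\phi(\cdot,w)$ is holomorphic for $|y|_\infty<3$. We may also assume that on $[-1,1]^D$, Lemma 2 applies and

$$|\phi(\cdot,w)|_y\le1,\qquad \mathrm d(x(y),x(\tilde y))\ge c|y-\tilde y|_\infty.\tag{3}$$

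Let $s$ be the least integer with $s^D>p$, and put $a=15Ds$. Take a uniform grid $\Lambda\subset W$, symmetric under $v\mapsto-v$, and write $\langle\cdot\rangle$ for the average over $\Lambda$. For a subspace $Q\subset\mathbb R^\Lambda$, put

$$\|h\|_Q=\min_{f\in Q}\langle|h-f|\rangle.$$

Say that $y\in[-1,1]^D$ is *$(Q,\delta,q)$-hidden* if

$$\|\lambda\phi\|_Q\ge\delta^q\|\lambda\|\quad\text{for all }\lambda\in\mathcal D_q(y).$$

Informally, the averages of the functions in $Q$ determine no combination of derivatives of the cost at $y$ up to order $q$.

Let $Q_0$ be the constants. Riemann sums of $|h|$ converge uniformly on the unit sphere of a finite-dimensional space of continuous functions. So by Lemma 3, if $\Lambda$ is fine enough, $0$ is $(Q_0,\delta_0,q)$-hidden for all $q\le a^k$. Here $\delta_0=c/k$, with $c\le1/(40D)$ a small constant.

*Step 3: the adversary.* The next two lemmas show that one call cannot uncover all nearby points, and that the mean can be moved to a point that is still hidden.

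**Lemma 4.** *Let $0<\delta\le1/(40Dk)$ and $|y|_\infty\le1/2$, and let $Q\subset Q'$ with $\dim(Q'/Q)\le p$. Let $\mathcal I$ be a set of at most $k$ positive integers. If $y$ is $(Q,\delta,aq)$-hidden for all $q\in\mathcal I$, then some $\tilde y$ with $|\tilde y-y|_\infty\le\delta^3$ is $(Q',\delta^{2a},q)$-hidden for all $q\in\mathcal I$.*

**Lemma 5.** *Let $y$ be $(Q,\delta,1)$-hidden, where $0<\delta\le1/4$. Suppose $\rho\ge0$, $\langle\rho\rangle=1$ and $\langle\rho\nabla\phi(y)\rangle=0$. If $|\tilde y-y|_\infty\le\delta^3$, then there is $\tilde\rho\in\mathbb R^\Lambda$ with*

$$|\tilde\rho-\rho|\le\delta,\qquad \langle\tilde\rho\nabla\phi(\tilde y)\rangle=0,\qquad \langle(\tilde\rho-\rho)f\rangle=0\ \text{ for all }f\in Q.$$

Fix a scheme. A probability density $\rho$ on $\Lambda$ defines an input as in Lemma 2. On this input, the $j$th answer is the $\rho$-average of the *query*

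$$w\mapsto\tfrac12\sum_\pm f_j(z_w^\pm,\sigma_1,\dots,\sigma_{j-1}).$$

Put $\delta_{j+1}=\delta_j^{2a}$. For $0\le j\le k$, we construct $\rho_j$, $y_j$ and $Q_j$ such that:

1. $Q_j$ is spanned by $1$ and the coordinates of the first $j$ queries on input $\rho_j$;
2. $\langle\rho_j\nabla\phi(y_j)\rangle=0$;
3. $y_j$ is $(Q_j,\delta_j,q)$-hidden for $q=1,a,\dots,a^{k-j}$.

Start from $\rho_0=1$ and $y_0=0$. Property 2 holds because $\kappa(-y,-v)=\kappa(y,v)$ makes the averaged cost even.

For $j<k$, the first $j$ answers determine the next query, and hence $Q_{j+1}$. Lemma 4 supplies $y_{j+1}$. Lemma 5, applied with $Q_j$, supplies $\rho_{j+1}$. This density has the same averages as $\rho_j$ on $Q_j$, so it has total mass one and produces the same first $j$ answers. Since $\sum_j\delta_j<1/2$, all densities stay positive and $|y_j|_\infty\le1/2$.

After $k$ calls, apply Lemma 5 once more with $|\tilde y-y_k|_\infty=\delta_k^3$. We obtain two inputs with identical answers. By (3), their means are at least $c\delta_k^3$ apart. Therefore

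$$\log\frac1{\mathcal E(k,p)}\le C+3(2a)^k\log(Ck)\le(Cp^{1/D})^k,$$

where the last step uses $s\le2p^{1/D}$. ∎

**Theorem 1 (Nonsolvable groups).** *If $\mathfrak g$ is not solvable, then for all $k\ge1$ and $p\ge C$,*

$$(cp^{1/d})^k\le\log\frac1{\mathcal E(k,p)}\le(Cp^{1/2})^k.$$

*For every fixed $p\ge1$, accuracy $\varepsilon$ takes $\Theta(\log\log(1/\varepsilon))$ calls as $\varepsilon\to0$.*

*Proof.* By the Levi decomposition, $\mathfrak g$ has a simple subalgebra. This contains $\mathfrak{su}(2)$ if it is compact and $\mathfrak{sl}_2(\mathbb R)$ otherwise [15]. So Proposition 2 gives the right inequality, for all $p\ge1$. Proposition 1 and $p_q\le Cq^d$ give the left one. For small $p$, take $q=1$ and split each call into at most $d(d+1)$ scalar calls. ∎

A Lie algebra with a bi-invariant metric is the sum of an abelian and a compact semisimple one [15]. Theorem 1 therefore covers every connected nonabelian group in the setting of [6].

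**Theorem 2 (Sharp trade-off).** *Let $n\ge2$, and let $\mathfrak g$ be a real subalgebra of $\mathfrak{gl}_n(\mathbb C)$ containing $\mathfrak{su}(n)$ or $\mathfrak{sl}_n(\mathbb R)$. Then for all $k\ge1$ and $p\ge C$,*

$$\big(cp^{1/(2n-2)}\big)^k\le\log\frac1{\mathcal E(k,p)}\le\big(Cp^{1/(2n-2)}\big)^k.$$

*The least width with which $k$ calls reach accuracy $\varepsilon\le1/3$ is $\Theta\big((\log(1/\varepsilon))^{(2n-2)/k}\big)$, with constants independent of $k$ and $\varepsilon$.*

*Proof.* Apply Proposition 1 with the largest $q$ for which the bound of Lemma 1 is at most $p$. Combine this with Proposition 2, and solve for $p$. ∎

**Theorem 3 (Exact computation).** *The least $k$ for which some $(k,p)$-scheme always outputs $\bar z$ is $1$ if $\mathfrak g$ is nilpotent, and $2$ if $\mathfrak g$ is solvable but not nilpotent. Otherwise there is no such $k$.*

*Proof.* The last statement follows from Theorem 1. If $\mathfrak g$ is nilpotent, then $K=K_q$ for some $q$, so one step of Algorithm 1 is exact.

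Suppose $\mathfrak g$ is solvable. Then $\mathfrak n=[\mathfrak g,\mathfrak g]$ is a nilpotent ideal, say of class at most $q$. Use the first call to compute $m_1=\operatorname{Exp}\sum_i\omega_i\operatorname{Log}z_i$. Since $K(\xi,\zeta)\equiv\zeta-\xi$ modulo $\mathfrak n$, equation (1) gives $\operatorname{Log}(m_1^{-1}\bar z)\in\mathfrak n$.

The terms of the lower central series of $\mathfrak n$ are ideals of $\mathfrak g$. Hence every iterated bracket with more than $q$ entries from $\mathfrak n$ vanishes, and $K=K_q$ for $\xi\in\mathfrak n$. One step of Algorithm 1 from $m_1$ is therefore exact.

It remains to show that an exact one-call scheme forces nilpotency. We use a level-set argument of the kind familiar from property elicitation [16]. Let $V$ be the span of $1$ and the coordinates of $f_1$. We claim that for each $m$ in the interior of $\mathcal B_r$, the coordinates of $z\mapsto\operatorname{Log}(m^{-1}z)$ belong to $V$.

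If not, some finitely supported signed measure annihilates $V$ but not this map. Normalize its positive and negative parts to probability measures $\nu_\pm$. For small $\tau>0$, put

$$z'=m\operatorname{Exp}\Big(-\frac{\tau}{1-\tau}\int\operatorname{Log}(m^{-1}z)\,d\nu_+\Big)\in\mathcal B_r.$$

Add mass $1-\tau$ at $z'$ to each of $\tau\nu_+$ and $\tau\nu_-$. The two resulting inputs give the same answer, but only the first has mean $m$. This contradicts exactness and proves the claim.

If $\mathfrak g$ is not nilpotent, Engel's theorem gives $X\in\mathfrak g$ and $0\ne Y\in\mathfrak g_{\mathbb C}$ with $[X,Y]=\chi Y$ and $\chi\ne0$. Take $m=\operatorname{Exp}(tX)$. Differentiate $\operatorname{Log}(m^{-1}z)$ at $z=\operatorname{Exp}(\tau X)$ along the complexified left-invariant field $Y$. The result is

$$\frac{\chi(\tau-t)}{1-\mathrm e^{-\chi(\tau-t)}}\,Y.$$

By the claim, these functions of $\tau$ span a finite-dimensional space as $t$ varies near $0$. But their meromorphic continuations have nonempty, pairwise disjoint sets of poles, so they are linearly independent. This is a contradiction. ∎

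*Proof of Lemma 2.* For $M\in H$ near $J_0$, set

$$\Psi(M)=-\tfrac12\sum_\pm\int\operatorname{tr}\big[\operatorname{Log}(M^{-1}Z_w^\pm)^2\big]\,d\nu.$$

Its derivative along $M\operatorname{Exp}(\tau Y)$ is $\sum_\pm\int\operatorname{tr}[Y\operatorname{Log}(M^{-1}Z_w^\pm)]\,d\nu$. The trace form is nondegenerate on the Lie algebra of $H$. So the critical points of $\Psi$ solve the Karcher equation for the points $Z_w^\pm$.

Since $Z_w^-=(Z_w^+)^{-1}$, we have $\Psi(M^{-1})=\Psi(M)$. At $J_y$, the differential of $\Psi$ therefore vanishes on the $(-1)$-eigenspace of the differential of inversion. The $(+1)$-eigenspace is the tangent space of the family $\{J_y\}$. So it suffices for $y$ to be a critical point of $\Psi(J_y)$.

The matrix $J_yZ_w^+-I$ has rank at most two, so $J_yZ_w^+$ has $n-2$ eigenvalues equal to $1$. The determinant and trace show that the other two have product $\mathrm e^{2\mathrm ib}$ and sum $(1+\mathrm e^{2\mathrm ib})(2\kappa-1)$. They are thus $\mathrm e^{\mathrm i(b\pm\theta)}$, where $\theta$ is small and $\cos\theta=t(2\kappa-1)$. The same holds for $Z_w^-$ with $-b$ in place of $b$. Hence

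$$\Psi(J_y)=2\int\big(b^2+\phi(y,w)\big)\,d\nu.$$

Translating by $J_0$ and applying $\pi$ completes the proof. ∎

*Proof of Lemma 3.* Normalize $\|\lambda\|=1$. Choose $\varrho>0$ such that $|2\kappa-2|\le1/10$ for complex $y,v$ with $|y|_\infty,|v|_\infty\le\varrho$. Let

$$\Omega=\{|t-\tfrac12|<1\}\times\{|v|_\infty<\varrho\}.$$

We may assume that $W$ was chosen inside $\Omega$. For these arguments, $t(2\kappa-1)$ is bounded and has real part at least $-0.65$. So $\lambda\phi$ is holomorphic on $\Omega$ and bounded by $C^q$. We may also assume $|h_0|\le C^q$, since the claim is immediate for larger $h_0$.

Let $h=\lambda\phi-h_0$, and let $\eta$ be the average of $|h|$ over $W$. The function $h$ and its gradient are bounded by $C^q$ on $W$. Integrating near a maximum point of $|h|$ gives $\max_W|h|\le C^q\eta^{1/(D+2)}$.

We use the two-constants theorem [17, §4.3] in the following form. Fix a disc, a segment in it and a compact subset of it. Then there is $\vartheta>0$ such that any holomorphic function bounded by $1$ on the disc and by $\epsilon\le1$ on the segment is bounded by $\epsilon^\vartheta$ on the compact set. Applying this in each variable in turn gives

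$$|h|\le C^q\eta^\vartheta\qquad\text{for }|t|\le\tfrac14,\ |v|_\infty\le\varrho/2,$$

with a new $\vartheta>0$ independent of $q$.

Write $g(u)=\sum_jg_ju^j$. We have $g_1=-\pi$ and $g_2=1$. The equation $(1-u^2)g''-ug'=2$ gives $(j+1)(j+2)g_{j+2}=j^2g_j$ for $j\ge1$. Thus $|g_j|\ge3^{-j}$.

For $j\ge1$, the coefficient of $t^j$ in $h$ is $g_j\lambda((2\kappa-1)^j)$. Cauchy's estimate bounds $|\lambda((2\kappa-1)^j)|$ by $C^q\eta^\vartheta$ for $1\le j\le q$. Since $\lambda1=0$, the binomial theorem gives the same bound for $|\lambda(\kappa^q)|$.

With $A(y)=(1+y'\cdot y'')^{-q}$, we have

$$(1+v'\cdot v'')^q\lambda(\kappa^q)=\lambda\big(A(y)(1+y'\cdot v'')^q(1+v'\cdot y'')^q\big).$$

For $|\alpha|,|\beta|\le q$, the coefficient of $(v'')^\alpha(v')^\beta$ is a positive integer times $\lambda\big(A\,(y')^\alpha(y'')^\beta\big)$. By Cauchy's estimate again, all these numbers have modulus at most $C^q\eta^\vartheta$.

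Finally, choose a monomial $f$ in the real coordinates, of degree at most $q$, with $|\lambda f|=1$. Let $\tilde f$ be the Taylor polynomial of $f/A$ of degree $q$. In the variables $(y',y'')$, the moduli of its coefficients sum to at most $C^q$. Hence $1=|\lambda(A\tilde f)|\le C^q\eta^\vartheta$, and so $\eta\ge c^q$. ∎

*Proof of Lemma 4.* Translate $y$ to $0$. Put $\gamma=\delta^3$ and $T=Dks$, and consider the grid $\{\gamma i/T:1\le i\le T\}^D$. Suppose no grid point has the required property. Then for some $q\in\mathcal I$, at least $T^D/k=DsT^{D-1}$ grid points fail to be $(Q',\delta^{2a},q)$-hidden. Put $M=aq$.

Call a set $S$ a *tree* if, for each $i$ and each attained choice of its first $i-1$ coordinates, the $i$th coordinate takes exactly $s$ values. A tree has $s^D$ points. Any $DsT^{D-1}$ grid points contain a tree, by an induction as in the Schwartz–Zippel lemma. This is clear for $D=1$. For $D>1$, slice by the first coordinate. At least $s$ slices contain $(D-1)sT^{D-2}$ or more of the points, since otherwise the total would be at most $(s-1)T^{D-1}+(D-1)sT^{D-1}$. Apply the induction hypothesis in those slices.

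Let $S$ be a tree of failing points. For each $u\in S$, choose $\lambda_u\in\mathcal D_q(u)$ and $h_u\in Q'$ with $\|\lambda_u\|=1$ and $\langle|\lambda_u\phi-h_u|\rangle<\delta^{2M}$. Since $|S|>p$, some nontrivial combination $\sum_uc_uh_u$ lies in $Q$. Normalize it so that $\max_u|c_u|=|c_o|=1$, where $o\in S$. Then $\lambda=\sum_uc_u\lambda_u$ satisfies

$$\|\lambda\phi\|_Q\le s^D\delta^{2M}.\tag{4}$$

We now construct a polynomial of low degree on which $\lambda$ is not small. Put

$$\ell(y)=\prod_{i=1}^D\prod_b\frac{y_i-b}{o_i-b}.$$

Here $b$ runs over the $s-1$ values other than $o_i$ taken by the $i$th coordinate on the points of $S$ that share their earlier coordinates with $o$. Then $\ell(o)=1$, and $\ell$ vanishes on the rest of $S$.

The $j$th nearest value $b$ is at distance at least $j\gamma/(2T)$ from $o_i$, and $(s-1)!\ge(s/3)^{s-1}$. Hence $|\ell|_0\le(12Dk/\gamma)^{D(s-1)}$, and so

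$$|\ell|_0+|1-\ell|_0\le\delta^{-4D(s-1)}.$$

Choose $\alpha$ with $|(\lambda_o)_\alpha|=1$, and set

$$P(y)=(y-o)^\alpha\sum_{i=q+1}^{2q+1}\binom{2q+1}{i}\ell^i(1-\ell)^{2q+1-i}.$$

The sum agrees through order $q$ with $1$ at $o$, and with $0$ at the other points of $S$. Therefore

$$|\lambda P|=1,\qquad \deg P\le3qDs\le M,\qquad |P|_0\le2^q\delta^{-12qD(s-1)}\le\delta^{-4M/5}.$$

Let $\tilde\lambda\in\mathcal D_M(0)$ agree with $\lambda$ on polynomials of degree at most $M$. Testing on $P$ gives $\|\tilde\lambda\|\ge\delta^{4M/5}$. For $|\beta|>M$, expanding $y^\beta$ about each $u\in S$ gives

$$|\lambda(y^\beta)|\le s^D2^{|\beta|}\gamma^{|\beta|-q}\le4^M\delta^{3M-3q}\le\delta^{2M}.$$

Here we used $s^D\le2^M$, $3q\le M/2$ and $\delta\le1/16$. By (3), it follows that $|\lambda\phi-\tilde\lambda\phi|\le\delta^{2M}$ on $\Lambda$.

Since $0$ is $(Q,\delta,M)$-hidden, combining these estimates with (4) yields

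$$\delta^{9M/5}\le\|\tilde\lambda\phi\|_Q\le(s^D+1)\delta^{2M}.$$

This is impossible, because $\delta^{-M/5}\ge40^{3Ds}>s^D+1$. ∎

*Proof of Lemma 5.* By (3), $|\nabla\phi(\tilde y)-\nabla\phi(y)|_1\le2\delta^3$ on $\Lambda$. Hence $B=\langle\rho\nabla\phi(\tilde y)\rangle$ satisfies $|B|_1\le2\delta^3$, and

$$\|\lambda\cdot\nabla\phi(\tilde y)\|_Q\ge(\delta-2\delta^3)|\lambda|_\infty\ge\tfrac{\delta}{2}|\lambda|_\infty\qquad(\lambda\in\mathbb R^D).$$

Consider the functional $f+\lambda\cdot\nabla\phi(\tilde y)\mapsto-\lambda\cdot B$, where $f\in Q$. It is well defined, and its norm with respect to $\langle|\cdot|\rangle$ is at most $4\delta^2\le\delta$. By the Hahn–Banach theorem it has the form $h\mapsto\langle\eta h\rangle$ with $|\eta|\le\delta$. Take $\tilde\rho=\rho+\eta$. ∎

## V. Examples

We illustrate the theorems in two settings common in multi-agent control.

### A. Scenario 1 (Planar Poses)

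Write a pose in $SE(2)$ as an angle $\theta_i$ and a position $b_i\in\mathbb C$. Equation (1) has the known solution [3]

$$\bar\theta=\sum_i\omega_i\theta_i,\qquad \bar b=\frac{\sum_i\omega_i\beta_ib_i}{\sum_i\omega_i\beta_i},\qquad \beta_i=\frac{\mathrm i(\theta_i-\bar\theta)}{\mathrm e^{\mathrm i(\theta_i-\bar\theta)}-1},$$

with $\beta_i=1$ when $\theta_i=\bar\theta$. This uses two calls, of widths one and four. The group is solvable and not nilpotent, so by Theorem 3 no single call of finite width can replace them.

### B. Scenario 2 (Attitudes)

Since $\mathfrak{so}(3)\cong\mathfrak{su}(2)$, Theorem 2 applies to $SO(3)$ with $n=2$. Write $L=\log(1/\varepsilon)$. The table compares the optimal width with the bound obtained by sending every Taylor coefficient.

| Calls | Every coefficient sent | Optimal width |
|---|---|---|
| $1$ | $O(L^3)$ | $\Theta(L^2)$ |
| $2$ | $O(L^{3/2})$ | $\Theta(L)$ |
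| $k$ | $O(L^{3/k})$ | $\Theta(L^{2/k})$ |

For spatial poses in $SE(3)$, Theorem 1 gives $\Theta(\log L)$ calls at any fixed width.

## VI. Conclusions

We have determined the cost of computing the mean on a Lie group through a consensus subroutine. Exact computation takes one call, takes two calls, or is impossible, according to the structure of the Lie algebra. In the last case a doubly logarithmic number of calls is necessary and sufficient. The trade-off with message length is sharp on $SO(3)$, $SU(n)$ and $SL_n(\mathbb R)$.

The upper bounds are proved for data in a small ball, and the lower bounds persist for any larger class of inputs. The model covers deterministic schemes built from averaging calls, so it does not constrain single-loop protocols such as that of [6]. The sharp exponent for the remaining simple groups is open. So is the case of equally weighted agents whose number is known in advance.
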